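\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,microtype}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Ee}{\mathbb E}
\newcommand{\ee}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\cR}{\mathcal R}
\newcommand{\ind}{\mathbf 1}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\title{Sharp thresholds for network turnover\\ from miscalibrated Gaussian scores}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Turnover between two sparse estimated networks on \(p\) nodes can be corrected for selection error when all pairs share a false-positive probability known to within \(o(p^{-1})\). We determine how strong links must be when this calibration is unavailable. Each network has \(O(p)\) links, and each pair carries an independent unit-variance Gaussian score in each period. The means are arbitrary, subject to known bounds on their absolute values: at most \(\delta=o(\sqrt{\log p})\) on nonedges and at least \(\mu\to\infty\) on links. Let \(K=\log p/\log(\sqrt{\log p}/\delta)\). The sharp threshold for estimating turnover with error \(o(p)\) is \(\mu^2=4K/(3\sqrt3)\). Below it, no estimator has asymptotically smaller worst-case error than a constant. If the scores are first reduced to two graphs by a common edgewise rule with nonvanishing discriminatory power, the sharp threshold is \(2K\). The adjustment of Amed and Banerjee attains it after a vanishing random perturbation of hard thresholding. When \(K\to\infty\), hard thresholding itself requires \(2\log p\), which is larger by an unbounded factor.
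\end{abstract}

\section{Introduction}

An estimated network usually begins as an array of test statistics. Pairs with large statistics are declared links, and the number of declarations that differ between two periods is reported as turnover. The nominal level of the tests is rarely their exact size. Estimation bias and weak residual dependence move the null statistics slightly, by amounts that differ across pairs and periods.

In a sparse network these movements matter. \citet{amed2026} give an unbiased adjustment of turnover under a common sensitivity and a common false-positive probability \(q\). For networks with \(p\) nodes, \(O(p)\) links and independent errors, they prove that its error is \(o(p)\) if \(q\to0\), sensitivity is bounded away from zero and consistently estimated, and \(q\) is known to within \(o(p^{-1})\). They also show that a calibration error of order \(p^{-1}\) leaves first-order bias. That analysis takes both the estimated graphs and the form of the correction as given. It leaves open how much can be gained by changing either.

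Related work treats unknown error rates and the counting of signals separately. \citet{chang2022} learn common error rates from replicated networks, and \citet{macdonald2026} learn them from a model of network evolution. In the Gaussian sequence model, \citet{cai2007}, \citet{jin2008} and \citet{carpentier2019} estimate the number of nonzero means when the remaining means are exactly zero. \citet{chen2019} constructs consistent proportion estimators for composite nulls, and \citet{kania2025} obtain separation rates for goodness-of-fit tests that tolerate an imprecise null. \citet{abraham2024} give the sharp boundary for identifying the individual signals, which at our sparsity is a squared mean of about \(2\log p\). To our knowledge, the threshold for counting signals under an interval null has not been determined at this sparsity.

We study turnover when the underlying statistics are independent Gaussian scores with unit variance. This adds a distributional assumption to the framework of \citet{amed2026} and removes its homogeneity and calibration assumptions. Nonedges may have any mean in \([-\delta,\delta]\), and links any mean of absolute value at least \(\mu\). The two bounds are known, with \(\delta=o(\sqrt{\log p})\) and \(\mu\to\infty\). For a fixed effect size, \(\mu^2\) is proportional to the sample size behind each score. The answers are expressed through
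\[
K=\frac{\log p}{\log(\sqrt{\log p}/\delta)},
\]
which is asymptotic to \(2\log p/\log\log p\) for fixed \(\delta\). Error \(o(p)\) is attainable when \(\mu^2\) exceeds the following values by any fixed factor, and is unattainable when it falls short by any fixed factor.

\begin{center}
\begin{tabular}{lcl}
\toprule
Data available to the estimator & Critical \(\mu^2\) & \\
\midrule
Two hard-thresholded graphs, when \(K\to\infty\) & \(2\log p\) & Proposition~\ref{prop:hard}\\
Two graphs from the best discriminating edgewise rule & \(2K\) & Proposition~\ref{prop:rule}\\
All scores & \(4K/(3\sqrt3)\) & Propositions~\ref{prop:lower} and~\ref{prop:upper}\\
\bottomrule
\end{tabular}
\end{center}

Each lower bound covers every estimator based on the stated data. A rule is called discriminating if its selection probabilities at means \(0\) and \(\mu\) stay apart, the analogue of an assumption in \citet{amed2026}.

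The second row is attained by their estimator without modification. A vanishing perturbation of hard thresholding makes all false-positive probabilities equal to within \(o(p^{-1})\), so the required calibration is obtained by design. This lowers the critical \(\mu^2\) by an unbounded factor. The third row is the main result: using the scores directly gains a further factor of exactly \(3\sqrt3/2\approx2.6\), and no more.

\section{Scores and latent network turnover}

Let \(G_1,G_2\) be undirected graphs on the same \(p\) nodes, with edge sets \(E_k\) and edge indicators \(A_{ke}\), where \(e\) ranges over the \(m=\binom p2\) pairs. Turnover is \(T=\sum_e|A_{1e}-A_{2e}|\). Fix \(\kappa>0\) and assume \(|E_1|,|E_2|\le\kappa p\). We observe independent scores
\begin{equation}\label{eq:model}
X_{ke}\sim N(\theta_{ke},1),\qquad
|\theta_{ke}|\le\delta\ \text{ if }A_{ke}=0,\qquad
|\theta_{ke}|\ge\mu\ \text{ if }A_{ke}=1 .
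\end{equation}
The bounds \(0<\delta<\mu\) are known and may depend on \(p\). \emph{Throughout, \(p\to\infty\), \(\mu\to\infty\) and \(\delta=o(\sqrt{\log p})\).} Thus \(\ell=\log(\sqrt{\log p}/\delta)\to\infty\), and \(K=(\log p)/\ell\) satisfies
\begin{equation}\label{eq:K}
K=o(\log p),\qquad
\delta^2/K=\ell\,\ee^{-2\ell}\to0,\qquad
K\log(\sqrt K/\delta)=\{1-o(1)\}\log p .
\end{equation}

The minimax risk is \(\cR=\inf_{T^\circ}\sup p^{-1}\Ee|T^\circ-T|\), where the infimum is over estimators and the supremum is over all graphs and means allowed above. The constant estimator \(\kappa p\) shows that \(\cR\le\kappa\).

A \emph{selection rule} is a measurable function \(\psi:\mathbb R\to[0,1]\), which may depend on \(p,\delta,\mu\). It produces two estimated graphs by setting \(\widehat A_{ke}=1\) with probability \(\psi(X_{ke})\), independently over \((k,e)\). Let \(\cR(\psi)\le\kappa\) be the minimax risk of estimators that use only these graphs.

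Write \(\phi\) for the standard normal density, \(\Delta_\theta\) for a point mass, and \(f_g(\theta)=\Ee_\theta g\) for the mean of \(g(X)\) when \(X\sim N(\theta,1)\). The Hermite polynomials \(H_j\) are normalized so that \(\Ee_\theta H_j=\theta^j\) and \(\Ee_0H_iH_j=j!\,\ind\{i=j\}\).

All our estimators have the form
\begin{equation}\label{eq:est}
\widetilde T=\sum_e(Z_{1e}+Z_{2e}-2Z_{1e}Z_{2e}),
\end{equation}
where \(Z_{ke}\) is computed from \(X_{ke}\), possibly with independent randomization. This form is due to \citet{amed2026}, whose adjustment \(\widetilde T(s,q)\) takes \(Z_{ke}=(\widehat A_{ke}-q)/(s-q)\).

\begin{lemma}\label{lem:suff}
Suppose that, uniformly over the indicated means,
\[
\begin{aligned}
\Ee_\theta Z&=o(p^{-1}),& \Ee_\theta Z^2&=o(1) &&\text{for }|\theta|\le\delta,\\
\Ee_\theta Z&=1+o(1),& \Ee_\theta Z^2&=o(\sqrt p) &&\text{for }|\theta|\ge\mu .
\end{aligned}
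\]
Then \(\sup\Ee|\widetilde T-T|=o(p)\).
\end{lemma}

\begin{proof}
A pair absent from both graphs contributes bias \(o(p^{-1})\) and variance \(o(1)\). Each of the at most \(2\kappa p\) other pairs contributes bias \(o(1)\) and variance \(o(p)\). The summands are independent, so the total bias is \(o(p)\) and the total variance is \(o(p^2)\).
\end{proof}

The lower bounds compare two priors. Put \(\alpha=\kappa p/m\asymp p^{-1}\).

\begin{lemma}\label{lem:priors}
Fix \(0\le\beta_0<\beta_1<1\). For \(i=0,1\), let \(\pi_i\) be a probability measure on \([-\delta,\delta]\cup\{|\theta|\ge\mu\}\) that gives mass \(\{\beta_i+o(1)\}\alpha\) to \(\{|\theta|\ge\mu\}\). Draw all \(2m\) means independently from \(\pi_i\). If the two resulting laws of the available data have total variation distance \(o(1)\), then the minimax risk based on those data is at least \((\beta_1-\beta_0)\kappa-o(1)\).
\end{lemma}

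\begin{proof}
Under \(\pi_i\), we have \(|E_k|/p\to\beta_i\kappa\) in probability and \(\Ee|E_1\cap E_2|=O(1)\). Hence the size constraints hold with probability tending to one, and \(T/p\to2\beta_i\kappa\) in probability. We may restrict attention to estimators with values in \([0,2\kappa p]\). The maximal risk of such an estimator is at least \(\Ee_{\pi_i}|T^\circ/p-2\beta_i\kappa|-o(1)\) for each \(i\). By the total variation assumption and the triangle inequality, these two expectations sum to at least \(2(\beta_1-\beta_0)\kappa-o(1)\).
\end{proof}

The next lemma explains the scale \(K\). For the mean function of a statistic, being of size about \(p^{-1}\) on \([-\delta,\delta]\) has the same effect as a zero of order about \(K\) at the origin.

\begin{lemma}\label{lem:order}
\textup{(a)} If \(\liminf\mu^2/K>c>0\), there are \(\epsilon>0\) and even integers \(n\to\infty\) such that, for large \(p\),
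\[
\mu^2\ge(1+\epsilon)cn,\qquad n=o(\log p),\qquad \delta^2=o(n),\qquad
\sum_{j\ge n}\frac{\delta^{2j}}{j!}=o(p^{-2}).
\]
\textup{(b)} Fix \(\epsilon\in(0,1/2)\) and \(C>0\), and let \(n=(1-2\epsilon)K\). For large \(p\), every entire function \(f\) with
\begin{equation}\label{eq:class}
|f(z)|\le\ee^{|z|^2/2}\ \text{ on }\mathbb C,\qquad
|f|\le p^{-1+\epsilon}\ \text{ on }[-\delta,\delta]
\end{equation}
satisfies \(\log|f(z)|\le n\{\log(\delta/\sqrt n)-C\}\) for \(|z|\le\delta\).
\end{lemma}

\begin{proof}
For (a), choose \(\epsilon\) with \((1+\epsilon)^2c<\liminf\mu^2/K\). Let \(n\) be the least even integer exceeding both \((1+\epsilon)K\) and \(\min(\mu,\sqrt{\log p})\). The first three claims follow from \eqref{eq:K} and \(\mu\to\infty\). The sum is at most \(2(\ee\delta^2/n)^n\le2\exp\{-n(2\ell-\log\ell-1)\}\), and \(n\ell\ge(1+\epsilon)\log p\).

For (b), write \(z/\delta=(\omega+\omega^{-1})/2\) with \(|\omega|\ge1\). The function \(\log|\omega|\) is harmonic off \([-\delta,\delta]\) and vanishes on that interval. It is at least \(\log(|z|/\delta)\) everywhere, and at most \(\log(1+\sqrt2)\) for \(|z|\le\delta\). The maximum principle on \(\{|z|<\sqrt K\}\setminus[-\delta,\delta]\) gives
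\[
\log|f(z)|\le-(1-\epsilon)\log p+
\frac{(1-\epsilon)\log p+K/2}{\log(\sqrt K/\delta)}\log|\omega| .
\]
By \eqref{eq:K}, the right side is \(-\{1-\epsilon+o(1)\}\log p\) for \(|z|\le\delta\). The claimed bound equals \(-\{1-2\epsilon+o(1)\}\log p\), which is larger.
\end{proof}

\section{Edge selection and calibration}

We first consider the usual rule \(\psi_t(x)=\ind\{|x|>t\}\). With this rule, adjustment cannot lower the critical signal strength.

\begin{proposition}\label{prop:hard}
Suppose \(K\to\infty\). If \(\limsup\mu^2/\log p<2\), then \(\liminf\cR(\psi_t)\ge\kappa/3\) for every deterministic sequence \(t>0\). If \(\liminf\mu^2/\log p>2\), then unadjusted turnover has maximal expected error \(o(p)\) for a suitable \(t\).
\end{proposition}

\begin{proof}
Write \(Q=f_{\psi_t}\). For the second claim take \(t=(1-\epsilon)\mu\) with \(\epsilon\) small. Then \(Q(\delta)\le2\ee^{-(t-\delta)^2/2}=o(p^{-1})\) and \(Q(\mu)\to1\), so Lemma~\ref{lem:suff} applies with \(Z=\widehat A\).

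For the first claim fix \(\beta\in(0,1)\) and let \(\pi_1=(1-\beta\alpha)\Delta_0+\beta\alpha\Delta_\mu\). Passing to subsequences, we treat two cases.

Suppose \(t\le\mu\). Put \(\delta'=\min(\delta,1)\), which is \(p^{-o(1)}\) because \(K\to\infty\). For \(\theta\ge0\) we have \(Q'(\theta)=2\phi(t)\ee^{-\theta^2/2}\sinh(t\theta)\ge2t\theta\phi(t)\ee^{-\theta^2/2}\). Also \(1-Q(0)\le2t\phi(0)\). Therefore, for large \(p\),
\[
\frac{Q(\delta')-Q(0)}{Q(\mu)-Q(0)}\ge\tfrac14\delta'^2\ee^{-\mu^2/2}\ge\alpha .
\]
Some \(\theta_0\in[0,\delta']\) then has \(Q(\theta_0)=\int Q\,d\pi_1\), and we take \(\pi_0=\Delta_{\theta_0}\).

Suppose \(t>\mu\). Then \(Q(\mu)\le1/2+o(1)\), so some \(\theta_0\ge\mu\) has \(Q(\theta_0)-Q(0)=\frac32\{Q(\mu)-Q(0)\}\). Take \(\pi_0=(1-\frac23\beta\alpha)\Delta_0+\frac23\beta\alpha\Delta_{\theta_0}\).

In both cases the estimated graphs have the same law under \(\pi_0\) and \(\pi_1\). Apply Lemma~\ref{lem:priors} and let \(\beta\uparrow1\).
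\end{proof}

The obstacle in the first case is the variation of the false-positive probability across nonedges. We remove it with a rule whose size is nearly constant over the null interval. Such a rule is an approximately similar test, a classical notion \citep{linnik1968}.

\begin{proposition}\label{prop:rule}
\textup{(a)} If \(\liminf\mu^2/K>2\), there are a rule \(\psi\), a threshold \(t\) and a known number \(q\to0\) such that \(\|\psi-\psi_t\|_\infty\to0\) and
\[
\sup_{|\theta|\le\delta}|f_\psi(\theta)-q|=o(p^{-1}),\qquad
\inf_{|\theta|\ge\mu}f_\psi(\theta)\to1 .
\]
For this rule, \(\sup\Ee|\widetilde T(1,q)-T|=o(p)\).

\textup{(b)} If \(\limsup\mu^2/K<2\), then \(\cR(\psi)\to\kappa\) for every sequence of rules with \(\liminf|f_\psi(\mu)-f_\psi(0)|>0\).
\end{proposition}

\begin{proof}
For (a), take \(\epsilon,n\) from Lemma~\ref{lem:order}(a) with \(c=2\). Set \(t^2=(2+\epsilon)n\), so that \(\mu-t\to\infty\). Let \(h_j\) be the Hermite functions, orthonormal in \(L^2(dx)\); each is \(\ee^{-x^2/2}\) times a polynomial of degree \(j\). Let \(\Pi\) be the orthogonal projection of \(\psi_t\) onto \(h_0,\dots,h_{n-1}\), in the sense that
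\[
\Pi(x)=\sum_{j<n}h_j(x)\int_{|y|>t}h_j(y)\,dy .
\]
For \(j<n\), the function \(H_j\phi\) lies in their span, so \(\Ee_0\{(\psi_t-\Pi)H_j\}=0\).

We use the bound \(|h_j|\le1\) \citep{indritz1961} and Mehler's formula
\[
\sum_{j\ge0}\ee^{-2\gamma j}h_j(y)^2=\{\pi(1-\ee^{-4\gamma})\}^{-1/2}\exp(-y^2\tanh\gamma),\qquad\gamma>0 .
\]
With the Cauchy--Schwarz inequality, these give
\[
\|\Pi\|_\infty\le\sqrt n\int_{|y|>t}\Big\{\sum_{j<n}h_j(y)^2\Big\}^{1/2}dy
\le C_\gamma\sqrt n\,\exp\big(\gamma n-\tfrac12t^2\tanh\gamma\big).
\]
This tends to zero once \(\gamma\) is fixed with \((1+\epsilon/2)\tanh\gamma>\gamma\). Define
\[
\psi=\frac{\psi_t-\Pi+\|\Pi\|_\infty}{1+2\|\Pi\|_\infty},\qquad
q=\frac{\|\Pi\|_\infty}{1+2\|\Pi\|_\infty}.
\]
Then \(0\le\psi\le1\) and \(\|\psi-\psi_t\|_\infty\to0\), which gives the claim for \(|\theta|\ge\mu\). Moreover, \(f_\psi(\theta)-q=\sum_{j\ge n}\theta^j\Ee_0(\psi H_j)/j!\). By Bessel's inequality, for \(|\theta|\le\delta\) this is at most \((\sum_{j\ge n}\delta^{2j}/j!)^{1/2}=o(p^{-1})\) in absolute value. Lemma~\ref{lem:suff} now applies to \(Z=(\widehat A-q)/(1-q)\).

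For (b), choose \(\epsilon\in(0,1/2)\) so that \(n=(1-2\epsilon)K\) and \(r=\mu^2/(2n)\) satisfy \(\limsup r<1\). In particular \(n\to\infty\). The function \(f=f_\psi-f_\psi(0)\) is entire, with \(|f(z)|\le\ee^{(\Im z)^2/2}\). Hence \(|f(z)\ee^{z^2/4}|\le\ee^{|z|^2/4}\).

Suppose that \(|f|\le p^{-1+\epsilon}\) on \([-\delta,\delta]\). The inequality
\[
\log|f(z)\ee^{z^2/4}|\le n\log\big(|z|/\sqrt{2n}\big)+n/2
\]
holds on \(|z|=\sqrt{2n}\) by the growth bound, and on \(|z|=\delta\) by Lemma~\ref{lem:order}(b) with \(C=1\). It therefore holds on the annulus between these circles. At \(z=\mu\) it gives \(\log|f(\mu)|\le\frac n2(\log r+1-r)\), which tends to \(-\infty\). This contradicts the hypothesis for large \(p\).

Thus \(f_\psi([-\delta,\delta])\) is an interval of length at least \(p^{-1+\epsilon}\). Choose \(\theta_1\in[-\delta,\delta]\) mapped to its midpoint. For fixed \(\beta\in(0,1)\), let \(\pi_1=(1-\beta\alpha)\Delta_{\theta_1}+\beta\alpha\Delta_\mu\). The number \(\int f_\psi\,d\pi_1\) is within \(\alpha\) of the midpoint, so it equals \(f_\psi(\theta_0)\) for some \(|\theta_0|\le\delta\). Apply Lemma~\ref{lem:priors} with \(\pi_0=\Delta_{\theta_0}\) and let \(\beta\uparrow1\).
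\end{proof}

Near this boundary the estimated graphs consist almost entirely of errors. Every rule satisfies \(f_\psi(\mu)^2\le f_\psi(0)\ee^{\mu^2}\) by the Cauchy--Schwarz inequality. When \(\mu^2=O(K)\), the rule in (a) therefore has \(q=p^{-o(1)}\) and selects \(p^{2-o(1)}\) false links. Their number is predictable enough to be subtracted.

\section{Indistinguishable networks}

We now allow any function of the scores. Put
\[
c_*=\frac4{3\sqrt3}.
\]
The constant comes from three elementary functions on \(\Omega=\{\Re\zeta>0\}\setminus[2,\infty)\):
\begin{equation}\label{eq:wvu}
w(\zeta)=\frac{(\zeta-1)(\zeta+2)}{\sqrt3\,(\zeta+1)},\qquad
v(\zeta)=\sqrt{\frac{4-\zeta^2}{3}},\qquad
u(\zeta)=\frac12\Re v+\frac12\log\left|\frac{v-\zeta}{v+\zeta}\right| .
\end{equation}
Square roots are principal, so \(\Re v>0\) on \(\Omega\). The use of a rational map is suggested by the theory of quadrature domains \citep{aharonov1976}, but we need only the following direct computations.

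\begin{itemize}
\item[(F1)] Since \(v^2-\zeta^2=\frac43(1-\zeta^2)\) and \(v+\zeta\ne0\), the function \(2u-\log|w|\) is harmonic on all of \(\Omega\). Since \(v^2/\zeta^2\to-1/3\), the function \(u\) is bounded below near infinity.
\item[(F2)] The function \(u\) extends continuously to \(\partial\Omega\). On the imaginary axis \(v\) is positive and \(2u=v=|w|\). On \([2,\infty)\) the boundary values of \(v\) are imaginary, so \(u=0\).
\item[(F3)] Since \(\sqrt3\,w=\zeta-2/(\zeta+1)\), the function \(w\) increases on \([0,\infty)\), and \(\Im w\) has the sign of \(\Im\zeta\). Also \(w(1)=0\) and \(w(2)=c_*\).
\item[(F4)] On \((0,2)\setminus\{1\}\), we have \(2u'=v\,w'/w\), both sides being equal to \(v^{-1}\{2/(\zeta^2-1)-\zeta/3\}\). In particular, \(u\) increases strictly to \(0\) on \((1,2]\).
\end{itemize}

\begin{lemma}\label{lem:max}
Fix \(\epsilon\in(0,1/2)\), let \(n=(1-2\epsilon)K\), and suppose \(\limsup\mu^2/n<c_*\). There is \(c>0\) such that the following holds for large \(p\). If an even entire function \(f\) satisfies \eqref{eq:class}, and \(|f(x)|\le1\) for real \(|x|\ge\sqrt{c_*n}\), then \(|f(\mu)|\le\ee^{-cn}\).
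\end{lemma}

\begin{proof}
Write \(f(z)=F(z^2/n)\), where \(F\) is entire and \(\log|F(w)|\le n|w|/2\). The set \(D=\{\zeta\in\Omega:|w(\zeta)|\le\delta^2/n\}\) is a compact neighborhood of \(1\) that shrinks to that point. The function
\[
S(\zeta)=\log|F(w(\zeta))|-nu(\zeta)
\]
is subharmonic on \(\Omega\setminus D\). By (F2) and (F3), it is nonpositive on the imaginary axis and on \([2,\infty)\). On \(\partial D\), (F1) gives \(u\ge\log(\delta/\sqrt n)-C\) for an absolute constant \(C\), so \(S\le0\) there by Lemma~\ref{lem:order}(b). For fixed \(p\), we have \(S\le O(|\zeta|)\) at infinity.

On \(\Omega\) the arguments of \(\zeta\) and \(v\) lie in \((-\pi/2,\pi/2)\) and have opposite signs or both vanish. Hence \(\Re(\zeta v)>0\), and \(\Re\{(\zeta v)^{3/4}\}\) is a positive harmonic function of exact order \(|\zeta|^{3/2}\) at infinity. Subtract a positive multiple of it from \(S\), apply the maximum principle, and let the multiple tend to zero. This gives \(S\le0\) on \(\Omega\setminus D\).

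Let \(\zeta_\mu\in(1,2)\) solve \(w(\zeta_\mu)=\mu^2/n\). It lies outside \(D\) because \(\mu>\delta\), and it stays bounded away from \(2\). By (F4), \(\log|f(\mu)|\le nu(\zeta_\mu)\le-cn\).
\end{proof}

We turn this inequality into two priors by duality, following the approach to functional estimation of \citet{lepski1999}, \citet{cai2011} and \citet{polyanskiy2019}.

\begin{proposition}\label{prop:lower}
If \(\limsup\mu^2/K<c_*\), then \(\cR\to\kappa\).
\end{proposition}

\begin{proof}
Choose \(\epsilon\) so that Lemma~\ref{lem:max} applies. Then \(n\to\infty\), and \(I=\{|\theta|\ge\sqrt{c_*n}\}\) is contained in \(\{|\theta|\ge\mu\}\) for large \(p\). Let \(\nu=(\Delta_\mu+\Delta_{-\mu})/2\).

For a continuous, compactly supported real function \(g\), the function \(f_g(z)=\Ee_0\{g(X)\ee^{zX-z^2/2}\}\) is entire and tends to zero along the real axis. The Cauchy--Schwarz inequality gives \(|f_g(z)|\le\|g\|_{L^2(\phi)}\ee^{|z|^2/2}\). Applying Lemma~\ref{lem:max} to a multiple of the even part of \(f_g\), we obtain
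\[
\Big|\int f_g\,d\nu\Big|\le\ee^{-cn}
\max\Big\{\|g\|_{L^2(\phi)},\ p^{1-\epsilon}\sup_{[-\delta,\delta]}|f_g|,\ \sup_I|f_g|\Big\}.
\]
Thus \((g,f_g,f_g)\mapsto\int f_g\,d\nu\) is a bounded linear functional on a subspace of \(L^2(\phi)\oplus C[-\delta,\delta]\oplus C_0(I)\), with the displayed maximum as norm. The Hahn--Banach and Riesz theorems provide \(\xi\in L^2(\phi)\), a signed measure \(\tau\) on \([-\delta,\delta]\) and a signed measure \(\sigma\) on \(I\) such that
\begin{equation}\label{eq:dual}
(\nu-\tau-\sigma)*\phi=\xi\phi\ \text{ a.e.},\qquad
\|\xi\|_{L^2(\phi)}+p^{-1+\epsilon}\|\tau\|+\|\sigma\|=o(1).
\end{equation}
Here the norm of a measure is its total variation. Subtracting \(\Ee_0\xi\) from \(\xi\) and adding \((\Ee_0\xi)\Delta_0\) to \(\tau\) preserves \eqref{eq:dual}. We may therefore assume that \(\nu-\tau-\sigma\) has total mass zero.

Fix \(\beta\in(0,1)\). Using the positive and negative parts of \(\tau\) and \(\sigma\), set
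\[
\pi_1=\beta\alpha(\nu+\tau_-+\sigma_-)+r\Delta_0,\qquad
\pi_0=\beta\alpha(\tau_++\sigma_+)+r\Delta_0 .
\]
The same \(r\) makes both probability measures, and \(r\to1\) by \eqref{eq:dual}. They give masses \(\{\beta+o(1)\}\alpha\) and \(o(\alpha)\) to \(\{|\theta|\ge\mu\}\). The corresponding densities of one score differ by \(\beta\alpha\xi\phi\), while \(\pi_0*\phi\ge r\phi\). Hence
\[
\chi^2(\pi_1*\phi\,\|\,\pi_0*\phi)\le\alpha^2\|\xi\|_{L^2(\phi)}^2/r=o(m^{-1}).
\]
The \(\chi^2\) divergence between the laws of all \(2m\) scores is then \(\{1+o(m^{-1})\}^{2m}-1=o(1)\). Apply Lemma~\ref{lem:priors} with \(\beta_0=0\) and let \(\beta\uparrow1\).
\end{proof}

Below the threshold, two almost empty networks cannot be distinguished from two almost disjoint networks of nearly the largest permitted size. The shifts that conceal the difference affect only a vanishing fraction of the nonedges.

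\section{An optimal adjustment}

To attain \(c_*\), we use \(Z=\sum_ja_jH_j(X)\) in \eqref{eq:est}. As in \citet{cai2011}, this is unbiased for \(f(\theta)=\sum_ja_j\theta^j\). We need \(f\) to vanish to order \(n\) at the origin, to stay near one on the unbounded set \(|\theta|\ge\mu\), and to have small coefficients. We build \(f\) from a set of exponents by a contour integral, a device from the theory of M\"untz polynomials \citep{newman1976}, using the infinite product of \citet{fuchs1946}. The main step is to choose the density of the exponents.

For \(x>0\), \(t\ge1\) and measurable \(\rho:[1,\infty)\to[0,1]\), define
\[
J(x)=\log\frac{x+1}{|x-1|}-\frac2x,\qquad
V_\rho(t)=\frac1t\int_1^\infty J(x/t)\rho(x)\,dx .
\]
The value \(\rho(x)\) will be the fraction of even integers near \(xn\) that are used as exponents, and \(V_\rho\) will control the coefficients.

\begin{lemma}\label{lem:density}
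For every \(\eta>0\) there are a constant \(C\) and a function \(\rho\), equal to one outside a bounded set, such that for all \(t\ge1\),
\[
V_\rho(t)\le\log(\ee c_*/t)+\eta,\qquad V_\rho(t)\le C-2\log t .
\]
\end{lemma}

\begin{proof}
We first construct \(\rho_*\) with \(V_{\rho_*}(t)\le\log(\ee c_*/t)\). Let \(W(y)=w(\sqrt{4-3y})\), with \(w\) the rational function in \eqref{eq:wvu}, and let \(L(y)=\log\{c_*/W(y)\}\). By (F3), \(W>0\) on \((-\infty,1)\), and \(\Im W\) has the sign opposite to \(\Im y\). Hence \(L\) is analytic off \([1,\infty)\), with \(L(0)=0\) and \(0<\Im L<\pi\) in the upper half-plane. It has continuous boundary values on each side of \((1,\infty)\), and grows logarithmically at \(1\) and at infinity.

Put \(\rho_*(x)=\pi^{-1}\Im L(x^2+\ii0)\in[0,1]\). Cauchy's formula for \(L(y)/y\) on the slit plane gives
\[
L(z^2)=\int_1^\infty\frac{2z^2}{x(x^2-z^2)}\,\rho_*(x)\,dx .
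\]
The kernel is the derivative in \(z\) of \(\log\{(x+z)/(x-z)\}-2z/x\). Integrate from \(0\) to a point of the open first quadrant, let that point tend to \(t\), and take real parts. Only logarithmic singularities occur, and we obtain
\begin{equation}\label{eq:Vstar}
tV_{\rho_*}(t)=t\log c_*-\int_0^t\log|W(x^2)|\,dx .
\end{equation}

Let \(t_1=2/\sqrt3\) and \(\zeta=\sqrt{4-3x^2}\), so that \(v(\zeta)=x\). By (F4), the function \(x\log|w(\zeta)|-2u(\zeta)\) is an antiderivative of \(\log|W(x^2)|\) on \([0,t_1]\). It is continuous at \(x=1\) by (F1). By (F2), it equals \(0\) at \(x=0\) and \(t_1\log t_1-t_1\) at \(x=t_1\). Therefore
\[
\int_0^{t_1}\log\frac{|W(x^2)|}{x}\,dx=0 .
\]
For \(x\ge t_1\) the point \(\zeta\) is imaginary, so the integrand vanishes by (F2). For \(1\le x\le t_1\) we have \(\zeta\in[0,1]\) and
\[
\frac{|W(x^2)|^2}{x^2}=\frac{(1-\zeta)^2(2+\zeta)}{(1+\zeta)^2(2-\zeta)}\le1 .
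\]
It follows that \(\int_0^t\log|W(x^2)|\,dx\ge t\log t-t\) for every \(t\ge1\). With \eqref{eq:Vstar}, this proves \(V_{\rho_*}(t)\le\log(\ee c_*/t)\).

It remains to modify \(\rho_*\) at infinity. The function \(J(x)+(2/x)\ind\{x<1\}\) is nonnegative and has a finite integral \(C_0\) over \((0,\infty)\). The positive part of \(J\) thus has \(\int_0^\infty J_+\le C_0\), and the constant density one has \(V_1(t)=\int_{1/t}^\infty J\le C_0-2\log t\). Let \(\rho=(1-\lambda)\rho_*+\lambda\) on \([1,M]\), and \(\rho=1\) beyond \(M\). Since \(\ee c_*>1\),
\[
V_\rho(t)\le\log(\ee c_*/t)+\lambda C_0-\lambda\log t+\int_{M/t}^\infty J_+ .
\]
Choose \(\lambda\in(0,1)\) with \(\lambda C_0\le\eta/2\). For \(t\ge\ee^{C_0/\lambda}\), the last two terms have nonpositive sum. For smaller \(t\), the integral is at most \(\eta/2\) once \(M\) is large. This proves the first bound. Finally, \(J(x)\ge-2/x\) gives \(V_\rho(t)\le V_1(t)+2\log M\), which proves the second.
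\end{proof}

\begin{proposition}\label{prop:upper}
If \(\liminf\mu^2/K>c_*\), there is a function \(g\) for which \eqref{eq:est} with \(Z_{ke}=g(X_{ke})\) satisfies \(\sup\Ee|\widetilde T-T|=o(p)\). In particular, \(\cR\to0\).
\end{proposition}

\begin{proof}
Take \(\epsilon,n\) from Lemma~\ref{lem:order}(a) with \(c=c_*\). Fix \(\eta>0\) with \(\ee^{8\eta}\le1+\epsilon\), and take \(\rho\) from Lemma~\ref{lem:density}. Set \(b=\ee^{3\eta}\sqrt{c_*n}\), so that \(\mu\ge\ee^\eta b\). Constants below may depend on \(\eta\).

\emph{Exponents and coefficients.} Let \(P(y)=\frac12\int_n^y\rho(x/n)\,dx\) for \(y\ge n\). Let \(\Lambda\) be the set of even integers \(j>n\) with \(\lfloor P(j)\rfloor>\lfloor P(j-2)\rfloor\). Since \(0\le\rho\le1\), the counting function of \(\Lambda\) differs from \(P\) by at most two. Since \(\rho\) is eventually one, \(\Lambda\) contains all sufficiently large even integers. Define
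\[
B(z)=\prod_{j\in\Lambda}\frac{j+z}{j-z}\,\ee^{-2z/j},\qquad
c_j=-\operatorname*{Res}_{z=j}\frac{B(z)}z
=\frac2{\ee^2}\prod_{i\in\Lambda\setminus\{j\}}\frac{i+j}{i-j}\,\ee^{-2j/i}.
\]
Then \(\log|c_j|\le\sum_{i\in\Lambda\setminus\{j\}}J(i/j)\).

On each of \([n,j-1]\) and \([j+1,\infty)\), the function \(y\mapsto J(y/j)\) is a difference of monotone functions bounded by \(\log(2j+1)\) and \(2j/n\). Its absolute integral over \([j-1,j+1]\) is \(O(\log j)\). Integration by parts against the counting function minus \(P\) therefore gives
\[
\log|c_j|\le\tfrac j2V_\rho(j/n)+O(\log j+j/n).
\]
The remainder is \(o(j)\) as \(n\to\infty\), uniformly over \(j\in\Lambda\). Put
\[
a_j=\frac{c_j}{b^j}\,\frac{\sinh(\eta j)}{\eta j},\qquad
f(z)=\sum_{j\in\Lambda}a_jz^j,\qquad
g=\sum_{j\in\Lambda}a_jH_j .
\]
The first bound in Lemma~\ref{lem:density} and Stirling's formula give \(\log(|a_j|\sqrt{j!})\le(\frac12-3+1)\eta j+o(j)\). The second gives \(|c_j|\le(Cn/j)^j\). Hence, for large \(p\) and all \(j\in\Lambda\),
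\begin{equation}\label{eq:coef}
|a_j|\sqrt{j!}\le\ee^{-\eta j},\qquad |a_j|\le(C_1\sqrt n)^j/j! .
\end{equation}
In particular, \(f\) is an even entire function of exponential type at most \(C_1\sqrt n\).

\emph{Values on the real line.} Fix \(x>0\) and put \(y=\log(x/b)\). The meromorphic function
\[
\Psi(z)=B(z)\,\ee^{zy}\,\frac{\sinh(\eta z)}{\eta z^2}
\]
has residue \(-a_jx^j\) at \(j\in\Lambda\) and residue one at the origin. The set \(\Lambda\) omits only finitely many positive even integers, and \(|j-z|\le|j+z|\) for \(\Re z\ge0\). The Weierstrass product for the gamma function therefore gives, on that half-plane,
\[
|B(z)|\le\ee^{C_n\Re z}\left|\frac{\Gamma(1-z/2)}{\Gamma(1+z/2)}\right|
=\frac{\ee^{C_n\Re z}\,|\pi z/2|}{|\sin(\pi z/2)|\,|\Gamma(1+z/2)|^2}
\]
for some \(C_n<\infty\). On a semicircle \(|z|=R\) with \(R\) an odd integer, \(|\sin(\pi z/2)|\) is at least a constant multiple of \(\ee^{\pi|\Im z|/2}\). Stirling's formula then yields \(|B(z)|\le C(C_n'/R)^{\Re z}\). Thus \(\Psi=O(R^{-2})\) on these semicircles as \(R\to\infty\), with \(n\) and \(x\) fixed. The residue theorem on the right half-disc, indented at the origin, gives
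\begin{equation}\label{eq:mellin}
f(x)=\frac12+\frac1\pi\int_0^\infty\Im\{B(\ii t)\ee^{\ii ty}\}\,\frac{\sin(\eta t)}{\eta t^2}\,dt .
\end{equation}

If \(B\) is replaced by one, Fourier inversion identifies the right side as the distribution function at \(y\) of the uniform law on \([-\eta,\eta]\). Moreover,
\[
B(\ii t)=\exp\Big[2\ii\sum_{j\in\Lambda}\{\arctan(t/j)-t/j\}\Big],
\qquad\text{so}\qquad |B(\ii t)-1|\le\min(2,t^3/n^2).
\]
The replacement thus changes \eqref{eq:mellin} by \(O(n^{-2/3})\), uniformly in \(x\). Since \(y\ge\eta\) when \(x\ge\mu\), we conclude that for large \(p\),
\begin{equation}\label{eq:real}
\sup_{\theta\in\mathbb R}|f(\theta)|\le2,\qquad
\sup_{|\theta|\ge\mu}|f(\theta)-1|=O(n^{-2/3}).
\end{equation}

\emph{Moments.} The identity \(H_j(\theta+x)=\sum_r\binom jr\theta^{j-r}H_r(x)\) gives
\begin{equation}\label{eq:herm}
\Ee_\theta H_j^2=j!\sum_{i=0}^j\binom ji\frac{\theta^{2i}}{i!}\le j!\,\ee^{2|\theta|\sqrt j}.
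\end{equation}
By \eqref{eq:coef}, the series for \(g\) converges absolutely in \(L^2\) under every \(N(\theta,1)\), and \(\Ee_\theta g=f(\theta)\). For \(|\theta|\le\delta\), \eqref{eq:coef} and Lemma~\ref{lem:order}(a) give
\begin{equation}\label{eq:null}
(\Ee_\theta g^2)^{1/2}\le\sum_{j\ge n}\ee^{-\eta j+\delta\sqrt j}=o(1),\qquad
f(\theta)^2\le\Big(\sum_ja_j^2\,j!\Big)\sum_{j\ge n}\frac{\delta^{2j}}{j!}=o(p^{-2}).
\end{equation}

For general \(\theta\), the same identity and Parseval's formula give \(\Ee_\theta g^2=\sum_{r\ge0}f^{(r)}(\theta)^2/r!\). Bernstein's inequality states that an entire function of exponential type at most \(\gamma\), bounded by \(M\) on the real line, has derivative bounded by \(\gamma M\) there \citep[Chapter~11]{boas1954}. Iterating it and using \eqref{eq:real},
\[
\sup_{\theta\in\mathbb R}\Ee_\theta g^2\le4\exp(C_1^2n)=p^{o(1)} .
\]
Together with \eqref{eq:real} and \eqref{eq:null}, this verifies the conditions of Lemma~\ref{lem:suff}.
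\end{proof}

The constant \(c_*\) reflects unknown link strengths as well as unknown null shifts. The two effects can be separated by giving all links the same strength, which corresponds to the common sensitivity in \citet{amed2026}.

\begin{corollary}\label{cor:equal}
Restrict \eqref{eq:model} by requiring \(|\theta_{ke}|=\mu\) on every link. The minimax risk then tends to zero if \(\liminf\mu^2/K>1/\ee\), and to \(\kappa\) if \(\limsup\mu^2/K<1/\ee\).
\end{corollary}

\begin{proof}
Lemmas~\ref{lem:suff} and~\ref{lem:priors} hold for this model with \(\{|\theta|\ge\mu\}\) replaced by \(\{\pm\mu\}\). For the upper bound, take \(n\) from Lemma~\ref{lem:order}(a) with \(c=1/\ee\), and let \(g=H_n/\mu^n\). Then \(\sqrt{n!}/\mu^n\le\ee^{-\eta n}\) for some \(\eta>0\) and large \(p\), so \eqref{eq:null} holds. Also \(\Ee_{\pm\mu}g=1\), and
\[
\Ee_{\pm\mu}g^2=\sum_r\binom nr^2r!\,\mu^{-2r}\le\exp(n^2/\mu^2)\le\exp(\ee n)=p^{o(1)} .
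\]

For the lower bound, choose \(n=(1-2\epsilon)K\) with \(\limsup\ee\mu^2/n<1\). Let \(f\) satisfy \eqref{eq:class}. Lemma~\ref{lem:order}(b) and the maximum principle on \(\delta\le|z|\le\sqrt n\) give \(\log|f(\mu)|\le n\log(\mu/\sqrt n)+n/2\le-cn\) for some \(c>0\). The proof of Proposition~\ref{prop:lower} now applies without the space \(C_0(I)\), that is, with \(\sigma=0\).
\end{proof}

Allowing some links to be \emph{stronger} than \(\mu\) therefore raises the critical \(\mu^2\) by the factor \(4\ee/(3\sqrt3)\approx2.09\).

\section{Numerical illustration}

Small null shifts already matter at moderate network sizes. We use the no-change design of \citet{amed2026}, with \(1.5p\) persistent links, sensitivity \(s=0.95\) and nominal false-positive probability \(q=0.01\). The graphs are obtained by hard thresholding at \(t=2.576\). Suppose that every nonedge has mean \(\delta\), so that its true false-positive probability is \(Q(\delta)=f_{\psi_t}(\delta)\). With \(a=\{Q(\delta)-q\}/(s-q)\), equation \eqref{eq:est} gives \(\Ee\widetilde T(s,q)=2a(1-a)(m-1.5p)\), although \(T=0\). Table~\ref{tab:shift} evaluates this expression. At \(p=500\), a shift of one-fifth of a standard error produces expected adjusted turnover above half the size of the network.

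\begin{table}[!htbp]
\centering
\small
\caption{Expected adjusted turnover relative to network size under no change}
\label{tab:shift}
\begin{tabular}{ccccc}
\toprule
\(\delta\) & \(Q(\delta)\) & \(p=100\) & \(p=200\) & \(p=500\)\\
\midrule
0.1 & 0.0104 & 0.03 & 0.05 & 0.13\\
0.2 & 0.0115 & 0.10 & 0.21 & 0.53\\
0.3 & 0.0134 & 0.23 & 0.48 & 1.21\\
\bottomrule
\end{tabular}
\end{table}

The table measures the bias that the constructions above remove asymptotically. It does not assess their finite-sample performance. In these designs \(K\) is below three, so the limiting constants should not be read as sample-size prescriptions.

\section{Conclusion}

For independent Gaussian scores with null shifts \(\delta=o(\sqrt{\log p})\) and link strength \(\mu\to\infty\), turnover between networks with \(O(p)\) links has a sharp estimation threshold at \(\mu^2=4K/(3\sqrt3)\). The normalized minimax risk passes there from that of a constant estimator to zero. The adjustment of \citet{amed2026}, paired with a suitable selection rule, comes within a factor \(3\sqrt3/2\) of this limit, and no discriminating edgewise rule does better. We have not treated dependent scores, unknown score variances or shifts of order \(\sqrt{\log p}\).

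The results also bear on how networks should be estimated when turnover is the target. A rule that keeps false-positive probabilities nearly equal across pairs can succeed with links too weak for any rule to make false positives rare.

\end{document}
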